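\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\nn}{\mathrm{nn}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{On the Conditioning of Volume-Preserving Invertible Neural Networks for Bi-Lipschitz Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Invertible neural networks (INNs) built from additive coupling layers preserve volume. Nevertheless, they can interpolate an arbitrary bi-Lipschitz map on a grid, and this fact underlies a known approximation rate for INNs. The available bound on the Lipschitz constants of such an interpolant is of order $N^3$ for $N$ grid points. In this work, we show that the optimal order is $N^{1/d}$ in every dimension $d\geq2$. It is attained by a network of polynomial size, and it is necessary for every map that does not preserve volume. Furthermore, we show that if such a network, preceded by a coordinatewise layer, is to approximate both the map and its inverse at the rate $N^{-1/d}$ in $\cL^p$, then a dilation must in general be inserted, and the optimal order becomes $N^{(p+1)/d}$. For arbitrary separated data we obtain the bound $N^{1/(d-1)}$, which is optimal in the plane.
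\end{abstract}

\section{Introduction}

Invertible neural networks (INNs) are composed of layers that can be inverted, often in closed form, so that one set of weights describes a map and its inverse. The simplest such layer is the additive coupling, which adds to some coordinates a function of the others \cite{NICE,RevNet}. Its Jacobian determinant equals one.

Universal approximation by coupling-based INNs was established in \cite{Teshima,Ishikawa}, and the approximation of measure-preserving maps in $\cL^p$ was treated in \cite{BrenierGangbo,ZhuJinTang}. An explicit inversion formula is useful only if the network is reasonably conditioned. Behrmann et al \cite{Behrmann} showed that INNs with large Lipschitz constants can fail to be invertible numerically. The effect of bounding these constants has been studied for the approximation of distributions \cite{Verine,Iske}.

The closest work to ours is that of Jin, Zhou and Zou \cite{JZZ}. To approximate a bi-Lipschitz map $F$ on $K=[0,1]^d$, they use a network $\tilde F_{\nn}\circ H^r$. The coordinatewise map $H^r$ pushes most of $K$ close to a uniform grid of $N=n^d$ points, and $\tilde F_{\nn}$ interpolates $F$ on this grid up to a tolerance. Their bound on the Lipschitz constants of $\tilde F_{\nn}$ and $\tilde F_{\nn}^{-1}$ \cite[Theorem 2.1]{JZZ} is at least of order $N^3$, whatever the tolerance. Now $\tilde F_{\nn}$ consists of additive couplings only. Thus an incompressible map imitates a compressible one on a finer and finer grid, and it is natural to ask how badly conditioned it has to be.

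In this work, we answer this question with matching upper and lower bounds.
\begin{itemize}
\item[(a)] Every bi-Lipschitz map is interpolated exactly by an additive coupling network whose forward and inverse Lipschitz constants are $O(N^{1/d})$. No smaller order is possible for any $F$ that fails to preserve volume on $K$; see Theorems \ref{thm:upper} and \ref{thm:lower}.
\item[(b)] Approximating the inverse map as well is more expensive. The architecture $\tilde F_{\nn}\circ H^r$ cannot do so at all for $F(x)=2x$, so the inverse estimate in \cite{JZZ} needs a correction; see Remark \ref{rem:gap}. After one dilation is inserted, both maps are approximated at the rate $N^{-1/d}$ in $\cL^p$. The optimal order of the Lipschitz constants of the coupling network is then $N^{(p+1)/d}$; see Theorem \ref{thm:both}.
\item[(c)] Arbitrary bounded and separated data are interpolated with constants $O(N^{1/(d-1)})$. For $d=2$ this is optimal among all homeomorphisms; see Theorem \ref{thm:general}.
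\end{itemize}
We are not aware of earlier sharp bounds of this kind. Our networks use no additional coordinates, and their Lipschitz bounds hold on all of $\R^d$. Their size is polynomial in $N$; we do not retain the linear size of \cite{JZZ}.

The main difficulty is that Lipschitz constants multiply under composition, while the budget $N^{1/d}$ allows only one steep map. We therefore move each column of the grid as a whole along a closed tube that passes through its targets. The tubes are disjoint, so that one incompressible flow moves all points at once. Several ingredients are borrowed. The routing follows Kolmogorov and Barzdin \cite{KB} and the edge-coloring method for permutation routing \cite{AB}. The splitting of divergence-free fields is due to Feng and Shang \cite{FengShang} and was used for networks in \cite{ZhuJinTang}; see \cite{Turaev} for smooth approximation by shears. The lower bound in (b) adapts an interpolation argument for phase mixtures \cite{KohnOtto}, and that in (c) adapts Leighton's use of planar separators \cite{Leighton}.

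The paper is arranged as follows. In Section \ref{sec:INN}, we construct the interpolating INN and prove that its conditioning is optimal. In Section \ref{sec:both}, we study the simultaneous approximation of the forward and inverse maps. Section \ref{sec:general} treats general data.

\section{Volume-preserving invertible neural networks}\label{sec:INN}

Throughout, $d\geq 2$, and the target map satisfies the following condition.
\begin{assumption}\label{ass}
The map $F$ is a homeomorphism of $\R^d$, and the Lipschitz constants $L_F$ and $L_{F^{-1}}$ are at most $L$.
\end{assumption}

An additive coupling layer is a map $x\mapsto x+t(x)e_i$, where $t$ is a network with activation $\sigma(s)=\max(s,0)$ that does not depend on $x_i$. Let $\V$ be the group generated by these layers and the permutations of coordinates. It contains all affine maps of determinant $\pm1$, and it is invariant under conjugation by dilations. The size of a network is its total number of neurons. We measure conditioning by
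\[
\kappa(V)=\max(L_V,L_{V^{-1}}).
\]
We write $[m]=\{0,\ldots,m\}$, $x=(x',x_d)$, and $x^\alpha=\alpha/n$ for $\alpha\in[n-1]^d$, with $n\geq2$ and $N=n^d$. The symbol $|\cdot|$ denotes the Euclidean norm or the Lebesgue measure. We fix $\eta=1/(20dL)$. The constants $c$ and $C$ may change from line to line.

\subsection{Construction}

After rescaling the grid to unit spacing, the construction has four steps:
\begin{itemize}
\item[(i)] find disjoint loops of length $O(n)$, each containing one column of the grid and passing near its targets in the correct order;
\item[(ii)] thicken each loop to a tube that has the same volume between consecutive targets as between consecutive grid points;
\item[(iii)] slide the core of each tube along the loop, and approximate this flow by a network;
\item[(iv)] remove the remaining errors by local moves.
\end{itemize}
We start with the two steps that involve networks.

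\subsubsection{INNs for local moves and for flows}

\begin{lemma}\label{lem:local}
Let $y_1,\ldots,y_J$ satisfy $|y_k-y_l|_\infty\geq8\rho$ for $k\neq l$, and let $|z_k-y_k|_\infty\leq\rho$. Then there is $T\in\V$ of size at most $C(d)J$ with $T(z_k)=y_k$ and $\kappa(T)\leq16^d$, which is the identity outside the cubes $y_k+[-4\rho,4\rho]^d$.
\end{lemma}
\begin{proof}
For $|w|\leq\rho$, let
\[
b(x)=x+w\,\sigma(1-|x_2|/\rho)e_1,\qquad a(x)=x+\min\big(\rho,\sigma(2\rho-\max_{k\neq2}|x_k|)\big)e_2 .
\]
The commutator $a^{-1}\circ b^{-1}\circ a\circ b$ maps $0$ to $we_1$ and has $\kappa\leq16$. It fixes $x$ if $|x_2|\geq2\rho$ or $\max_{k\neq2}|x_k|\geq3\rho$. Using $d$ translated and permuted copies, we move $z_k$ to $y_k$ one coordinate at a time. The cubes for different $k$ have disjoint interiors, so their Lipschitz constants do not multiply.
\end{proof}

The same commutator approximates incompressible flows. Let $\|f\|_{W^{1,\infty}}=\max(\|f\|_\infty,L_f)$, taken over $\R^d$.

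\begin{lemma}\label{lem:flow}
Let $B\geq2$, and let $X$ be a smooth divergence-free field supported in $[-B,B]^d$, with flow $\Psi_t$. Suppose that $\|X\|_{C^{d+5}}$, $\|D\Psi_t\|_\infty$ and $\|D^2\Psi_t\|_\infty$ are at most $B$ for $0\leq t\leq1$. Then for $0<\epsilon<1$ there is $V\in\V$ of size at most $(B/\epsilon)^{C(d)}$ with $\|V-\Psi_1\|_{W^{1,\infty}}\leq\epsilon$.
\end{lemma}
\begin{proof}
Put $\beta=\epsilon/(12B^3)$, and call a quantity polynomial if it is at most $(B/\epsilon)^{C(d)}$. By the Poincar\'e lemma with compact supports, $X$ is a sum over $i<k$ of fields
\begin{equation}\label{eq:ham}
\partial_i\zeta\,e_k-\partial_k\zeta\,e_i .
\end{equation}
Its usual proof, by successive integration, gives functions $\zeta$ supported in $[-2B,2B]^d$ with polynomial $C^{d+5}$ norms. Truncate their Fourier series on $[-4B,4B]^d$, and multiply by a product of univariate cutoffs equal to one on $[-2B,2B]$. This gives a field $\tilde X$ with $\|\tilde X-X\|_{C^1}\leq\beta$. It is a sum of polynomially many fields $X_l$ of the form \eqref{eq:ham} with $\zeta=\phi(x_k)\psi((x_j)_{j\neq k})$, where $\phi$ and $\psi$ are supported in cubes of side $8B$ and have polynomial $C^4$ norms.

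For one such term, let $a(x)=x+\sqrt\tau\,\psi\, e_k$ and $b(x)=x+\sqrt\tau\,\phi\, e_i$. Taylor expansion gives
\[
a^{-1}\circ b^{-1}\circ a\circ b=\id+\tau X_l+O(\tau^{3/2})\quad\mbox{in }C^1(\R^d),
\]
with a polynomial constant. Also $\Psi_\tau=\id+\tau X+O(\tau^2)$ in $C^1$. Hence, for a sufficiently large polynomial integer $1/\tau$, the product of these commutators is within $2\beta\tau$ of $\Psi_\tau$ in $W^{1,\infty}$. Moreover, all partial products of its layers are $2$-Lipschitz, with polynomial second derivatives. Replace every $\phi$ and $\psi$ by its piecewise linear interpolant on a uniform simplicial mesh with polynomially many nodes. These interpolants are networks of polynomial size \cite{HLXZ}. We obtain $P\in\V$ with $\|P-\Psi_\tau\|_{W^{1,\infty}}\leq3\beta\tau$.

By the chain rule, $E_t=\Psi_t\circ P-\Psi_t\circ\Psi_\tau$ satisfies $\|E_t\|_{W^{1,\infty}}\leq6B^2\beta\tau$. For $j\leq1/\tau$,
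\[
P^j-\Psi_{j\tau}=\sum_{l=0}^{j-1}E_{(j-l-1)\tau}\circ P^l .
\]
If $L_{P^l}\leq2B$ for all $l<j$, the sum has norm at most $12B^3\beta=\epsilon$, and then $L_{P^j}\leq2B$ too. By induction, $V=P^{1/\tau}$ has the asserted properties.
\end{proof}

\subsubsection{INN for sliding along loops}\label{sec:tubes}

Consider finitely many disjoint, smooth, simple closed curves parametrized by arc length. We call them a \emph{regular system} with constant $C_0$ if their lengths are at least $1/C_0$, their derivatives of orders $1,\ldots,d+10$ are bounded by $C_0$, and their normal discs of radius $1/C_0$ are pairwise disjoint.

\begin{lemma}\label{lem:smooth}
Suppose that finitely many closed walks of positive length in $\Z^d$ visit each vertex at most $D$ times in total, where $D=1$ if $d=2$. Then each visit to a vertex $z$ can be replaced by an arc of length at most $C(d,D)$ in the unit cube centered at $z$, so that the walks become a regular system with constant $C(d,D)$. If $z$ is visited once and the walk does not turn there, the walk is unchanged in that cube.
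\end{lemma}
\begin{proof}
Fix $2D$ interior points on each face of the cubes, periodically, the first being the center. Give the $k$th traversal of an edge the $k$th point of the face that it crosses. In each cube, join the two points belonging to each visit by a smooth arc through the interior, straight and normal to the faces near its ends. If $d\geq3$, these arcs can be taken disjoint by general position. If $d=2$, there is only one arc. Up to translation there are finitely many patterns, and we fix one choice for each, using the straight segment in the case singled out above. Only finitely many configurations then occur in a block of $3^d$ cubes, which gives the uniform bounds.
\end{proof}

Next we thicken a loop $\gamma$ of a regular system. Choose a periodic orthonormal normal frame $\nu_1,\ldots,\nu_{d-1}$ with bounded derivatives, by parallel transport followed by a rotation along one arc to undo the holonomy. Let $k_i=\gamma''\cdot\nu_i$. For small $v$, the map $(t,v)\mapsto\gamma(t)+\sum_iv_i\nu_i(t)$ has absolute Jacobian $1-k(t)\cdot v$. This is also the Jacobian of
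\[
\Theta_t(v)=\Big(v_1-\tfrac12k_1(t)v_1^2-v_1\sum_{i>1}k_i(t)v_i,\ v_2,\ldots,v_{d-1}\Big).
\]
Let $O=(-\frac12,\frac12)^{d-1}$. Let the \emph{width} $\lambda(t)$ be smooth and periodic, with $\lambda\geq1/C_1$ and derivatives up to order $d+10$ bounded by $C_1$. Define
\begin{equation}\label{eq:tube}
s(t)=\int_0^t\lambda^{d-1},\qquad W(s(t),u)=\gamma(t)+\sum_i\big(\Theta_t^{-1}(\lambda(t)u)\big)_i\,\nu_i(t),\quad u\in O.
\end{equation}
There is $\lambda_0=\lambda_0(d,C_0)\in(0,\frac1{10d}]$ with the following properties. If $\lambda\leq\lambda_0$, then $W$ is well defined, and $W(s(t),O)$ lies in the normal disc of radius $\sqrt d\,\lambda(t)<1/C_0$ at $\gamma(t)$. Hence the tubes are embedded and disjoint. By construction $W$ preserves volume, and the derivatives of $W$ and $W^{-1}$ up to order $d+6$ are bounded in terms of $d$, $C_0$ and $C_1$. On a straight part of $\gamma$ we have $\Theta_t=\id$. There we may allow $\lambda\leq1$, provided that the tubes remain embedded and disjoint.

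\begin{lemma}\label{lem:slide}
Let $W_j$ be disjoint tubes as above in $[-B,B]^d$, $B\geq2$, and let $f_j\in C_c^\infty(O)$ satisfy $\|f_j\|_{C^{d+5}}\leq B$. Define
\[
\Psi(W_j(s,u))=W_j(s+f_j(u),u),
\]
and $\Psi=\id$ outside the tubes. Then there is $V\in\V$ of size at most $B^C$ such that $\|V-\Psi\|_\infty\leq\eta$ and $\kappa(V)\leq C(1+\max_j\|\nabla f_j\|_\infty)$, where $C=C(d,L,C_0,C_1)$.
\end{lemma}
\begin{proof}
The map $\Psi$ is smooth, and the chain rule gives the stated bound for $\kappa(\Psi)$. It is the time-one map of the divergence-free field $\sum_j(W_j)_*(f_j(u)\partial_s)$. The flow at time $t$ is obtained by replacing $f_j$ with $tf_j$, so the hypotheses of Lemma \ref{lem:flow} hold with $CB^2$ in place of $B$. Taking $\epsilon=\min(\eta,1/(2\kappa(\Psi)))$ gives $\kappa(V)\leq2\kappa(\Psi)$.
\end{proof}

\subsubsection{Loops through the data}

We call lines parallel to $e_d$ vertical. We use the following consequence of Hall's theorem. If, in a bipartite multigraph between items and lines, each item has degree at least $A$ and each line has degree at most $DA$, then each item can be assigned to an adjacent line so that no line receives more than $\lceil D\rceil$ items.

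\begin{lemma}\label{lem:route}
Let $(a_k,b_k)$ be pairs of points in $\Z^d\cap[-R,R]^d$, $R\in\mathbb N$. Suppose that each vertical line contains $a_k$ for at most $D$ indices, and likewise $b_k$. Then the pairs can be joined within the cube by walks of length at most $4dR$ that visit each vertex at most $2dD$ times in total.
\end{lemma}
\begin{proof}
We use induction on the dimension, the case $d=1$ being clear. Form a bipartite multigraph whose vertices on each side are the planes parallel to $e_{d-1}$ and $e_d$, with an edge from the plane of $a_k$ to that of $b_k$. Its degrees are at most $(2R+1)D$. By K\"onig's theorem it has a proper edge coloring with that many colors. Assign $D$ colors to each height $-R,\ldots,R$, and move both points of each pair vertically to the height of its color. In each horizontal hyperplane the hypothesis now holds for lines parallel to $e_{d-1}$, and the induction applies.
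\end{proof}

The next lemma is step (i). Let $\Pi=[-1,m+1]^{d-1}\times[-2,m+2]$.

\begin{lemma}\label{lem:loops}
Let $g$ satisfy Assumption \ref{ass} with $g(0)=0$, and let $m\geq1$. There are an isometry $\iota$ and a regular system of oriented loops $\gamma_j$, $j\in[m]^{d-1}$, in $[-Cm,Cm]^d$, each of length at most $Cm$, such that:
\begin{itemize}
\item[\rm(a)] $\gamma_j$ traverses the segment $\iota(\{j\}\times[-\frac74,m+\frac74])$ in the direction of increasing height, and no other part of any loop enters $\iota(\Pi)$ to a depth greater than $\frac14$;
\item[\rm(b)] after leaving $\iota(\Pi)$, $\gamma_j$ passes in order through points $p_{j,0},\ldots,p_{j,m}$ with $|p_{j,i}-g(j,i)|\leq\eta$, and the arcs between consecutive points lie outside $\iota(\Pi)$ and have lengths in $[1/C,C]$.
\end{itemize}
All constants depend only on $d$ and $L$.
\end{lemma}
\begin{proof}
We construct closed walks in $h\Z^d$, where $1/h$ is a large integer depending on $d$ and $L$, and then apply Lemma \ref{lem:smooth} at the scale $h$. The lower bound in (b) is automatic, since $|p_{j,i+1}-p_{j,i}|\geq1/L-2\eta$.

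\emph{Case $d\geq3$.} Let $z_{j,i}$ be a vertex nearest to $g(j,i)$. These vertices are distinct. Join $z_{j,0},\ldots,z_{j,m}$ successively by shortest lattice paths, obtaining a walk $\omega_j$. Each path has bounded length and the points $g(j,i)$ are $1/L$-separated. Hence the walks $\omega_j$ visit each vertex at most $C$ times in total. They lie in $[-R,R]^d$ for an integer $R\in[m,Cm]$.

Each $j$ has $m+1$ vertices $z_{j,i}$, and a vertical line contains at most $C(m+1)$ of all these vertices. By Hall's theorem we can choose $a_j\in\{z_{j,i}\}_{i\in[m]}$ so that each vertical line contains at most $C$ of the $a_j$. Join $b_j=(j,-R)$ to $a_j$ by Lemma \ref{lem:route}.

Let $\iota$ be the translation by $-(R+3m+10)e_d$. Take the rectangle whose corners are $(j,-3-j_1)$, $(j,m+3+j_1)$ and their translates by $(m+2)e_1$, and apply $\iota$ to its boundary. This closed walk meets $\iota(\Pi)$ only in the $j$th column. At the top of that column, insert an excursion: go vertically to $b_j$, then to $a_j$, then along $\omega_j$ back to $z_{j,0}$, then forward to $z_{j,m}$, and return the same way. The resulting closed walks have length at most $Cm$, visit each vertex at most $C$ times, and yield (a) and (b).

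\emph{Case $d=2$.} Here the walks must be disjoint, and we find them near the level sets of one function. Let $R$ be a sufficiently large integer multiple of $m+1$, and put
\[
w(y)=\min\big((g^{-1}(y))_1,\ R-|y|_\infty\big).
\]
This function is $L$-Lipschitz, and $w(g(x))=x_1$ on the unit neighborhood of $\Pi$. Let $y_0$ be the first point of the curve $g([m+1,\infty)\times\{0\})$ on the boundary of $\Sigma=\{|y|_\infty\leq R-m-1\}$. Since $(g^{-1}(y_0))_1\geq|y_0|/L$, we have $w=R-|y|_\infty$ on the disc $\Delta$ of radius $20(m+1)$ about $y_0$. Place $\Pi$ in $\Delta$ along a side of $\Sigma$, by an isometry $\iota$ preserving $\Z^2$, so that $w(\iota(x))=x_1$ on the unit neighborhood of $\Pi$. Reversing the second axis if necessary, we give $\iota$ the same orientation as $g$.

The images of the right side of $\Pi$ under $g$ and $\iota$ lie in one component $A$ of $\{w\geq m+1\}$, since they are joined by the curve just used and by the convex set $\Delta\cap\Sigma$. The images of the left side lie in the connected unbounded set $\{w\leq-1\}$.

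Let $\mathcal G_j$ consist of the edges of the closed lattice squares that meet $\{w=j+h/2\}$. Delete those edges that meet the interior of $\iota(\Pi)$ and do not lie on $\iota(\{j\}\times\R)$. On $\mathcal G_j$ we have $|w-j|\leq2Lh$, so these graphs are disjoint. The level set lies in the union of the boundary of a square and the image under $g$ of a segment, both of length at most $Cm$. Hence $\mathcal G_j$ has at most $Cm$ edges.

The boundary of the union of the squares meeting $\{w\geq j+h/2\}$ is a $1$-cycle in $\mathcal G_j$ with winding number one about $A$. Thus $\mathcal G_j$ contains a closed walk with nonzero winding number about $A$. Let $\Gamma_j$ be a shortest one. It is simple. Moreover, the distance along $\Gamma_j$ between two of its vertices equals their distance in $\mathcal G_j$. Indeed, a shortcut would split $\Gamma_j$ into two shorter closed walks, one of which has nonzero winding number.

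Orient $\Gamma_j$ so that $g^{-1}(\Gamma_j)$, and hence $\iota^{-1}(\Gamma_j)$, is clockwise. Each of these Jordan curves has the right side of $\Pi$ inside and the left side outside. The difference of the winding numbers at the two sides is the signed number of arcs crossing $\Pi$ between bottom and top. So each curve has an arc crossing $\Pi$ upwards. For $\iota$, this gives (a). For $g$, mark the first points of this arc at the heights $i=0,\ldots,m$. Their images are within $2L^2h$ of $g(j,i)$. Consecutive images are joined in $\mathcal G_j$ by a path of bounded length, independent of $R$, through the squares along $g(\{j+h/2\}\times\R)$. Therefore one of the two arcs of $\Gamma_j$ between them has bounded length. For large $R$ it is not the arc that passes through $\iota(\Pi)$. This gives (b).
\end{proof}

\subsubsection{INN for $F$}

The following lemma carries out steps (ii) and (iii). Its second assertion is needed in Section \ref{sec:both}.

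\begin{lemma}\label{lem:transport}
There is $v_0=v_0(d,L)\in(0,1]$ with the following property. Let $g$ satisfy Assumption \ref{ass}, let $m\geq1$ and $0<\delta\leq\frac14$, and let $a,b\in(0,1]$ satisfy $a^{d-1}b\leq v_0$. Then there is $\Phi\in\V$ of size at most $(m/\delta)^C$, within uniform distance $Cm$ of an isometry, such that $\kappa(\Phi)\leq Cm/\delta$ and, for all $j\in[m]^{d-1}$,
\begin{align}
|\Phi(j,bi)-g(j,i)|&\leq2\eta, && i\in[m],\label{eq:nodes}\\
|\Phi(j+au,bt)-g(j,t)|&\leq C, && t\in[0,m],\quad |u|_\infty\leq\tfrac12-\delta.\label{eq:rods}
\end{align}
Here $C$ depends only on $d$, $L$, $a$ and $b$.
\end{lemma}
\begin{proof}
We may assume $g(0)=0$. Take the loops of Lemma \ref{lem:loops}, with the constant normal frame given by $\iota$ on their straight segments, and put $v=a^{d-1}b$. We choose the width of the $j$th tube so that:
\begin{itemize}
\item $\lambda=a$ at the heights $[0,m]$ of the straight segment;
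\item $\lambda\leq1$ at the heights $[-1,m+1]$, and $\lambda\leq\lambda_0$ elsewhere;
\item the integral of $\lambda^{d-1}$ between $p_{j,i}$ and $p_{j,i+1}$ equals $v$.
\end{itemize}
For the last condition, recall that these arcs have lengths in $[1/C,C]$. Let $\lambda^{d-1}$ equal $v/(2C)$ plus a suitable multiple of a fixed bump function on each arc. Then $\lambda^{d-1}\leq C'v\leq\lambda_0^{d-1}$ there if $v_0$ is small. By Lemma \ref{lem:loops}(a), the tubes \eqref{eq:tube} are embedded and disjoint.

Measure $s$ from height $0$. Then $\iota(j+au,bt)=W_j(vt,u)$ for $t\in[0,m]$, and $p_{j,i}=W_j(s_j+vi,0)$ for some $0\leq s_j\leq Cm$. Choose $\chi\in C_c^\infty(O)$ equal to one for $|u|_\infty\leq\frac12-\delta$, with $k$th derivatives of order $\delta^{-k}$, and set $f_j=s_j\chi$. The map $\Psi$ of Lemma \ref{lem:slide} sends $\iota(j,bi)$ to $p_{j,i}$. It sends the points $\iota(j+au,bt)$ in \eqref{eq:rods} into the part of the tube between $p_{j,\lfloor t\rfloor}$ and $p_{j,\lceil t\rceil}$. It moves no point by more than $Cm$. Hence $\Phi=V\circ\iota$, with $V$ from Lemma \ref{lem:slide}, has all the asserted properties.
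\end{proof}

Now we can state the main result of this section.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, there is $V\in\V$ of size at most $N^C$ such that
\[
V(x^\alpha)=F(x^\alpha)\quad\mbox{for all }\alpha\in[n-1]^d\qquad\mbox{and}\qquad\kappa(V)\leq CN^{1/d},
\]
where $C$ depends only on $d$ and $L$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:transport} to $g(x)=nF(x/n)$ with $m=n$, $\delta=\frac14$, $b=1$ and $a=v_0^{1/(d-1)}$. The points $g(\alpha)$ are at least $20\eta$ apart in the maximum norm. By \eqref{eq:nodes} and Lemma \ref{lem:local} with $\rho=2\eta$, there is $T\in\V$ with $T(\Phi(\alpha))=g(\alpha)$ and $\kappa(T)\leq16^d$. Take $V(x)=n^{-1}T(\Phi(nx))$.
\end{proof}

\begin{remark}
For $d\geq3$, the proof uses only three properties of the values $F(x^\alpha)$: they have bounded diameter, they are $1/(Ln)$-separated, and consecutive values in a column are within $L/n$. For instance, the columns may be permuted arbitrarily.
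\end{remark}

\subsection{Lower bound}

The order in Theorem \ref{thm:upper} is necessary for each individual map that changes volume, even if a fixed tolerance is allowed.

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass} hold, and let $|\det DF|\neq1$ on a subset of $K$ of positive measure. Then there is $c=c(F)>0$ such that every volume-preserving homeomorphism $V$ of $\R^d$ with $\max_\alpha|V(x^\alpha)-F(x^\alpha)|\leq c$ satisfies $L_V\geq cN^{1/d}$.
\end{theorem}
\begin{proof}
By Lebesgue differentiation, there is a closed ball $B\subset K$ with $|F(B)|\neq|B|$. Let $\omega=\sup_K|V-F|$. By homotopy invariance of the degree, the symmetric difference of $V(B)$ and $F(B)$ lies in the closed $\omega$-neighborhood of the compact null set $F(\partial B)$. Since $|V(B)|=|B|$, we get $\omega\geq\omega_0(F)>0$. On the other hand, $\omega\leq c+\sqrt d(L_V+L)/n$. For $c\leq\omega_0/2$ this gives $L_V+L\geq\omega_0n/(2\sqrt d)$. Since $L_V\geq1$, the assertion follows after decreasing $c$.
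\end{proof}

\section{Simultaneous approximation of the forward and inverse maps}\label{sec:both}

We recall the coordinatewise layer of \cite{JZZ}. For $r\in(0,1)$, let $h^r$ be the identity outside $[0,1]$. On $[0,1]$, let it be the piecewise linear map that fixes the points $j/n$ and sends $(j+r)/n$ to $(j+1-r)/n$. Set $H^r(x)=(h^r(x_1),\ldots,h^r(x_d))$. Both $H^r$ and its inverse are within $\sqrt d/n$ of the identity. For a dilation factor $M>0$, $V\in\V$ and $1\leq p<\infty$, we consider
\[
F_{\nn}=V\circ(MH^r),\qquad \mathcal E=\|F_{\nn}-F\|_{\cL^p(K)}+\|F_{\nn}^{-1}-F^{-1}\|_{\cL^p(F(K))}.
\]
The architecture of \cite{JZZ} is the case $M=1$.

\subsection{Lower bound}

If $\mathcal E$ is small, the volume-preserving map $V^{-1}$ approximates $MF^{-1}$ on most of $F(K)$, and not merely on a grid. Where $MF^{-1}$ expands volume, the image has to be finely interspersed with material from far away. The next lemma estimates the cost of the resulting interface.

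\begin{lemma}\label{lem:mix}
Let $G$ be a bi-Lipschitz homeomorphism of $\R^d$, and let $|\det DG|\neq1$ on a subset of positive measure of a bounded open set $\Omega$. Then there is $c>0$ such that every volume-preserving bi-Lipschitz homeomorphism $U$ of $\R^d$ satisfies
\[
L_{U^{-1}}\,\|U-G\|_{\cL^p(\Omega)}^{p+1}\geq c.
\]
If $|\det DG|<1$ on a subset of $\Omega$ of positive measure, then also $\|U-G\|_{\cL^p(\Omega)}\geq c$.
\end{lemma}
\begin{proof}
Write $\Lambda=L_{U^{-1}}\geq1$ and $\epsilon=\|U-G\|_{\cL^p(\Omega)}>0$. Choose a ball $B$ that meets the given subset in positive measure and whose concentric enlargement $4B$ lies in $\Omega$. Let $\chi:\R^d\to[0,1]$ be Lipschitz, equal to one on $3B$ and zero outside $4B$. The push-forwards of $\chi\,{\rm d}x$ under $U$ and $G$ have the densities
\[
w=\chi\circ U^{-1}\qquad\mbox{and}\qquad\varrho=(\chi/|\det DG|)\circ G^{-1}.
\]
Let a subscript $h$ denote convolution with a standard mollifier $\theta_h$ of radius $h$. Then
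\begin{equation}\label{eq:weak}
\|w_h-\varrho_h\|_{\cL^1}\leq\int\chi(x)\,\|\theta_h(\cdot-U(x))-\theta_h(\cdot-G(x))\|_{\cL^1}\,{\rm d}x\leq C\epsilon/h.
\end{equation}

Let $Z=\{y\in G(2B):0<w(y)<1\}$. If $U(x)\in Z$, then $x\in4B\setminus3B$, so $|U(x)-G(x)|$ is bounded below by a positive constant. Since $U$ preserves volume, Markov's inequality gives $|Z|\leq C\epsilon^p$. Moreover, $|\nabla w|\leq C\Lambda$, and $\nabla w=0$ almost everywhere on $G(2B)\setminus Z$. Hence, for $h$ smaller than a constant depending on $G$ and $B$,
\[
\|w-w_h\|_{\cL^1(G(B))}\leq h\int_{G(2B)}|\nabla w|\leq Ch\Lambda\epsilon^p.
\]
By the choice of $B$, the number $a=\int_{G(B)}{\rm dist}(\varrho,\{0,1\})$ is positive. The preceding estimates give
\[
a\leq|Z|+\|w-\varrho\|_{\cL^1(G(B))}\leq C\epsilon^p+Ch\Lambda\epsilon^p+C\epsilon/h+\|\varrho_h-\varrho\|_{\cL^1}.
\]
Take $h=4C\epsilon/a$. There is $\epsilon_0>0$, independent of $U$, such that for $\epsilon\leq\epsilon_0$ this $h$ is admissible and the first and last terms are each at most $a/4$. The third term equals $a/4$, so $\Lambda\epsilon^{p+1}\geq c$. For $\epsilon>\epsilon_0$, use $\Lambda\geq1$.

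For the second assertion, choose $B$ so that $\int\sigma(\varrho-1)>0$. Since $w_h\leq1$, \eqref{eq:weak} gives $\int\sigma(\varrho-1)\leq\|\varrho_h-\varrho\|_{\cL^1}+C\epsilon/h$. Fixing a small $h$ bounds $\epsilon$ from below.
\end{proof}

\begin{remark}\label{rem:gap}
In \cite[Theorem 2.2 and Corollary 2.1]{JZZ}, the map $H^r\circ\tilde F_{\nn}^{-1}$ is stated to approximate $F^{-1}$ at the rate $1/n$ in $\cL^2(F(K))$. This map, like the exact inverse of $\tilde F_{\nn}\circ H^r$, is within $\sqrt d/n$ of the volume-preserving map $\tilde F_{\nn}^{-1}$. By Lemma \ref{lem:mix}, neither converges to $F^{-1}$ if $|\det DF|>1$ on a subset of $K$ of positive measure, as for $F(x)=2x$. This objection does not concern the forward estimate of \cite{JZZ}.
\end{remark}

\subsection{Error estimate with optimal conditioning}

A fixed dilation restores the rate for both maps, with the exact inverse of the network.

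\begin{theorem}\label{thm:both}
Let Assumption \ref{ass} hold, and let $1\leq p<\infty$.
\begin{itemize}
\item[\rm(i)] There is $M_0=M_0(d,L)>L$ such that, for all $M\geq M_0$ and $n\geq2$, some $V\in\V$ of size at most $N^C$ satisfies
\[
\mathcal E\leq CN^{-1/d}\qquad\mbox{and}\qquad\kappa(V)\leq CN^{(p+1)/d}
\]
for every $r\in[1-n^{-p-1},1)$. Here $C=C(d,L,M,p)$.
\item[\rm(ii)] Let $M>0$, and suppose that $|\det DF|$ is not almost everywhere equal to $M^d$ on $K$, which is automatic for $M\geq M_0$. Then there is $c=c(F,M,p)>0$ such that, for all $n$, $r$ and $V\in\V$,
\[
L_V\geq c\,(\mathcal E+N^{-1/d})^{-(p+1)}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Choose $M_0>L$ with $M_0^{-d}\leq v_0$. After a translation, $F(K)\subset Q=[0,\ell]^d$ with $\ell=\lceil L\sqrt d\,\rceil$. Let $S=kn$, where the integer $k$ is fixed below. Apply Lemma \ref{lem:transport} to $g(y)=SF^{-1}(y/S)$ with
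\[
m=\ell S,\qquad a=1,\qquad b=M^{-d},\qquad\delta=n^{-p}/4,
\]
and set $U_0(y)=MS^{-1}\Phi(Sy',bSy_d)$. This is a linear map of determinant one followed by a conjugate of $\Phi$ under a dilation. Hence $U_0\in\V$ and $\kappa(U_0)\leq Ckn^{p+1}$.

Let $Q_\delta$ be the set of $y\in Q$ for which $Sy'$ is within $\frac12-\delta$ of $\Z^{d-1}$ in the maximum norm. Then $|Q\setminus Q_\delta|\leq Cn^{-p}$. By \eqref{eq:rods},
\[
|M^{-1}U_0(y)-F^{-1}(y)|\leq C_2/S,\qquad y\in Q_\delta,
\]
where $C_2$ does not depend on $k$. For each $\alpha$, choose $y^\alpha\in Q_\delta$ within $\sqrt d/S$ of $F(x^\alpha)$. Fix $k\geq10(C_2+L\sqrt d)$, so that $|U_0(y^\alpha)-Mx^\alpha|\leq M/(10n)$. Lemma \ref{lem:local} with $\rho=M/(10n)$ gives $T\in\V$ such that $U=T\circ U_0$ maps $y^\alpha$ to $Mx^\alpha$. Let $V=U^{-1}$. It has the asserted size and conditioning.

The maps $T$ and $(H^r)^{-1}$ move points by at most $C/n$. Therefore $|F_{\nn}^{-1}-F^{-1}|\leq C/n$ on $Q_\delta$. For the forward map, let $x\in x^\alpha+[0,r/n]^d$. Then $|H^r(x)-x^\alpha|\leq\sqrt d(1-r)/n$, and so
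\[
|F_{\nn}(x)-F(x)|\leq\kappa(V)M\sqrt d(1-r)/n+|y^\alpha-F(x)|\leq C/n.
\]
The rest of $K$ has measure $1-r^d\leq dn^{-p}$.

It remains to bound the errors on the two exceptional sets. By Lemma \ref{lem:transport}, $U$ is within a bounded distance of an affine map with bounded $\kappa$, and hence so is $V$. Thus the forward error has bounded oscillation on $K$, and the inverse error has bounded oscillation on $Q$. Each is small somewhere, so both are bounded by $C$. The exceptional sets have measure at most $Cn^{-p}$, and we conclude that $\mathcal E\leq C/n$.

(ii) Since $V^{-1}=MH^r\circ F_{\nn}^{-1}$, we have $\|V^{-1}-MF^{-1}\|_{\cL^p(F(K))}\leq M(\mathcal E+C/n)$. Apply Lemma \ref{lem:mix} with $U=V^{-1}$, $G=MF^{-1}$ and $\Omega=F((0,1)^d)$.
\end{proof}

\begin{remark}
If only the forward map is required, we may take $M=1$ and the network of Theorem \ref{thm:upper}. By dominated convergence, its forward error is $O(N^{-1/d})$ for $r$ close enough to one. Thus in the $\cL^2$ setting of \cite{JZZ}, asking for the inverse as well raises the conditioning of the coupling network from $O(N^{1/d})$ to exactly the order $N^{3/d}$.
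\end{remark}

\section{Interpolation of general data}\label{sec:general}

The construction in \cite[Theorem 2.1]{JZZ} does not use any regularity of the data. We now show that some regularity is needed in Theorem \ref{thm:upper}, at least in the plane.

\begin{theorem}\label{thm:general}
Let $L\geq1$, and let $y^\alpha$, $\alpha\in[n-1]^d$, satisfy $|y^\alpha|\leq L$ and $|y^\alpha-y^\beta|\geq1/(Ln)$ for $\alpha\neq\beta$. Then some $V\in\V$ of size at most $N^C$ satisfies $V(x^\alpha)=y^\alpha$ and $\kappa(V)\leq CN^{1/(d-1)}$, where $C=C(d,L)$. For $d=2$ and all large $n$, there is a permutation of the grid such that every homeomorphism of $\R^2$ extending it has Lipschitz constant at least $cN$, with an absolute constant $c>0$.
\end{theorem}
\begin{proof}
\emph{Upper bound for $d=2$.} Rescale by $n$. Take a cycle through all vertices of a sufficiently fine square lattice covering the data. Lemma \ref{lem:smooth} gives one loop of length at most $CN$ passing within $\eta/2$ of every source and target point. Give it a constant width $\lambda=\min(\lambda_0,\eta/4)$, and let $\bar s\leq CN$ be the period of $s$. Choose $s_\alpha,s'_\alpha\in[0,\bar s)$ so that $W(s_\alpha,0)$ and $W(s'_\alpha,0)$ are within $\eta/2$ of $nx^\alpha$ and $ny^\alpha$. Let $f(u)=4\bar s\,u\chi(u)$, with a fixed cutoff $\chi$ equal to one on $[-\frac14,\frac14]$, and put $u_\alpha=(s'_\alpha-s_\alpha)/(4\bar s)$. The map $\Psi$ of Lemma \ref{lem:slide} sends $W(s_\alpha,u_\alpha)$ to $W(s'_\alpha,u_\alpha)$. Apply Lemma \ref{lem:local} before and after the resulting network.

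\emph{Upper bound for $d\geq3$.} Rescale by $kn$, where $k=\lceil4d\eta^{-1}n^{1/(d-1)}\rceil$. Each source or target point has at least $cn$ vertical lattice lines within distance $\eta k/4$, and each such line is that close to at most $Cn$ points. By Hall's theorem, we can choose lattice points within $\eta k/2$ of the sources and targets that satisfy the hypothesis of Lemma \ref{lem:route} with $D\leq C$ and $R\leq Ckn$. Traverse each resulting walk out and back, adding an edge if it is trivial, and apply Lemma \ref{lem:smooth}. On each loop, slide a tube of constant width by the amount that takes a point near the source to a point near the target. Lemma \ref{lem:slide}, together with Lemma \ref{lem:local} for $\rho=2\eta k$, gives $\kappa(V)\leq Ckn\leq CN^{1/(d-1)}$.

\emph{Lower bound.} Let a $\Lambda$-Lipschitz homeomorphism extend a permutation $\pi$ of $[n-1]^2$, where $\Lambda\geq1$. The images of the grid edges are arcs with disjoint interiors and total length at most $2N\Lambda$. By averaging, there are $a,b\in(0,1)$ such that the lines $x_1\in a+\Z$ and $x_2\in b+\Z$ meet these arcs in at most $4N\Lambda$ points. Each grid point lies in its own cell of this system of lines. The arcs and the boundaries of these $N$ cells form a plane graph with at most $CN\Lambda$ vertices.

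The separator theorem \cite{LiptonTarjan} states that a planar graph with $\nu$ vertices and nonnegative vertex weights can be split, by deleting at most $\sqrt{8\nu}$ vertices, into two parts with no edge between them, each having at most two thirds of the weight. Give weight one to the grid points and zero to the other vertices. Fix a small $\theta>0$, and suppose that $\Lambda\leq cN$, with $c$ so small that at most $\theta N$ vertices are deleted. The set $E$ of grid points in the heavier part satisfies $N/4\leq\#E\leq2N/3$.

If a grid edge has exactly one end in $\pi^{-1}(E)$, its image contains a deleted vertex. Next suppose that a grid edge has exactly one end in $E$. Its ends are joined in the plane graph within their two closed cells: follow an arc from each end to the boundary of its cell, and then follow the cell boundaries. So these two cells contain a deleted vertex. Consequently, both $E$ and $\pi^{-1}(E)$ have at most $16\theta N$ boundary edges in the grid.

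A subset of the grid is determined up to complement by its boundary edges. For small $\theta$ and large $N$, there are therefore at most $2^{N/4}$ subsets with so few boundary edges. The proportion of permutations that map a given set of the above cardinality onto another given set is at most $\binom{N}{\lceil N/4\rceil}^{-1}\leq2^{-3N/4}$. Hence at most a proportion $2^{-N/4}$ of all permutations admit an extension with $\Lambda\leq cN$.
\end{proof}

\begin{remark}
For $d\geq3$, the optimal order for general data lies between $N^{1/d}$ and $N^{1/(d-1)}$, and we have not determined it. We also leave open whether the conditioning in Theorem \ref{thm:upper} can be attained with $O(N)$ neurons.
\end{remark}

\end{document}
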